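# What δ Is Worth: Exactly Optimal Estimation under Approximate Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a distribution on $k$ symbols under $(\varepsilon,\delta)$-local differential privacy (LDP). For $\delta=0$, subset selection is known to attain the exact minimax constant. For $\delta>0$, exact results have been limited to binary inputs or one-bit messages. We determine the constant for all $k$, $\varepsilon$ and $\delta$, allowing fully interactive protocols. Our main result is that if one purely private report is worth $m_\varepsilon^2$ raw samples, then one $(\varepsilon,\delta)$-private report is worth exactly $\delta+(1-\delta)m_\varepsilon^2$. For $\varepsilon>0$, every optimal channel discloses its input with probability $\delta$. We prove the same formula for mean estimation on the Euclidean sphere in every dimension. The formula parallels a converse of Ghoukasian, Lee and Asoodeh for private sampling. Finally, for functional LDP with an arbitrary trade-off function, we determine the constant for distribution estimation within a factor of 4. Under $\nu$-Gaussian LDP, this shows that adding Gaussian noise is asymptotically optimal as $\nu\to0$, but loses a factor of order at least $e^{\nu^2/2}$ on large alphabets.

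## 1 Introduction

Local differential privacy (LDP) [3] lets users randomize their data before sending it to an untrusted collector. Two tasks underlie most of its applications: estimating a discrete distribution and estimating the mean of unit vectors. Under pure LDP, both are understood down to the leading constant. Subset selection is optimal for the first [5–7], and PrivUnit is optimal for the second [10, 11].

Many mechanisms, however, come with an approximate guarantee $(\varepsilon,\delta)$. One way to spend $\delta$ is to *leak*: publish the input with probability $\delta$, and otherwise run a purely private channel. With two inputs nothing else is possible, because every $(\varepsilon,\delta)$-LDP channel is a post-processing of leaky randomized response [12, 21].

This reduction fails for $k\ge3$ inputs. Consider the channel that reports a uniformly random symbol *other than* its input. It is $(0,\frac1{k-1})$-LDP, and no output is possible under all inputs. The rows of a leaky channel with $\delta<1$ have a common component, and so do the rows of its post-processings. Thus approximate LDP allows new channels, and for some losses they beat every leaky one. To our knowledge, it has been open whether they help for the two basic estimation tasks, and what the optimal error is.

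A related result appears in the work of Ghoukasian, Lee and Asoodeh [1] on private sampling. Their converse sums the $(\varepsilon,\delta)$ constraints over a symmetric family of inputs [1, Proposition C.2]. On $k$ symbols, it shows that the best worst-case probability of reproducing the input is $\frac{e^\varepsilon+(k-1)\delta}{e^\varepsilon+k-1}$. In other words, $\delta$ multiplies the optimal zero-one error by exactly $1-\delta$. We show that the same holds for the squared error of the posterior mean, which is the quantity that governs estimation from many users. The difficulty is that the decoder now has a continuum of actions, and one weighting of the constraints must work for all of them.

**Contributions.**

- We find the exact minimax constant for distribution estimation under $(\varepsilon,\delta)$-LDP, and the exact optimal error of unbiased frequency estimation for every number of users. We also show that disclosure is necessary for optimality (Section 3).
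- We find the corresponding exact values for mean estimation on the sphere (Section 4).
- For every trade-off function, we characterize both risks within universal constant factors. For distribution estimation the factor is 4, and our converse is exact on an explicit class of trade-off functions (Section 5).

All minimax lower bounds allow full interaction. All upper bounds are non-interactive.

**Related work.** Minimax rates under pure LDP go back to Duchi, Jordan and Wainwright [4]. Subset selection is due to Wang et al. [5] and to Ye and Barg [6], who later proved that its constant is optimal [7]. See [8, 9] for recent exact results under pure LDP. PrivUnit is due to Bhowmick et al. [10]. Asi, Feldman and Talwar [11] proved it optimal among unbiased, non-interactive, purely private protocols.

For $\delta>0$, Kairouz, Oh and Viswanath [12] identify the optimal channel for binary inputs, and Nam, Tan and Lee [13] find the exact constant for one-bit messages. The approximate-to-pure reduction of Bun, Nelson and Stemmer [14] and the lower bounds of Duchi and Rogers [15] need small $\delta$ and lose constant factors. Asoodeh, Aliakbarpour and Calmon [16] cover all $\delta$ through the contraction coefficient $1-(1-\delta)e^{-\varepsilon}$, which does not depend on the dimension. Our formula has the same shape, with $e^{-\varepsilon}$ replaced by the exact, dimension-dependent value $1-m_\varepsilon^2$.

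Functional privacy was introduced by Dong, Roth and Su [17]. Lee, Ahn and Park [18] study univariate mean and density estimation under its local version. Exact optimality for sampling was obtained by Park, Asoodeh and Lee [2] under pure LDP, by clipping into a band of likelihood ratios, and was extended to functional LDP in [1]. Neither paper treats estimation.

Our reduction to a single user combines known tools: symmetrization [11], additivity of Fisher information in interactive protocols [19], and the van Trees inequality [20]. The main new ingredients are Lemmas 3.2 and 4.2.

**Notation.** We write $[k]=\{1,\dots,k\}$, $a_+=\max\{a,0\}$ and $\gamma=e^\varepsilon$. Norms are Euclidean, and $D_f$ denotes an $f$-divergence.

## 2 Preliminaries

A channel $Q$ assigns a distribution $Q_x$ to each input $x$. Output spaces are standard Borel.

**Definition 2.1 (Approximate and functional LDP).** A channel is *$(\varepsilon,\delta)$-LDP* if $Q_x(B)\le e^\varepsilon Q_{x'}(B)+\delta$ for all inputs $x,x'$ and events $B$. Let $\mathsf T(P,P')(\alpha)$ be the least type II error of a level-$\alpha$ test of $P$ against $P'$. Such a function is called a *trade-off function*. A channel is *$g$-FLDP* if $\mathsf T(Q_x,Q_{x'})\ge g$ for all $x,x'$.

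Without loss of generality $g$ is symmetric, and $(\varepsilon,\delta)$-LDP is the special case of a trade-off function $g_{\varepsilon,\delta}$ [17].

**Definition 2.2 (Protocols).** In a *protocol*, $n$ users write finitely many public messages. Public coins and earlier messages determine who speaks next. Each message may depend on these and on the speaker's input and private coins. Users may speak repeatedly. The transcript $Z$ includes the public coins. The protocol is $g$-FLDP if the channel from each user's input to $Z$ is $g$-FLDP for all values of the other inputs.

We treat both tasks as mean estimation on a set $\mathcal X$ of unit vectors:

- the **simplex** $\Delta_k=\{\sqrt{k/(k-1)}\,(e_i-\mathbf 1/k):i\in[k]\}$, with $k\ge2$, whose span has dimension $d=k-1$;
- the **sphere** $\mathbb S^{d-1}$, with $d\ge2$.

Let $\sigma$ be the uniform distribution on $\mathcal X$. It has mean zero. Define
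$$
\mathcal R_n=\inf\ \sup_{P}\ \mathbb E\|\hat\theta(Z)-\mathbb E_PX\|^2,
\qquad
\mathcal V_n=\inf\ \sup_{x_1,\dots,x_n}\mathbb E\|\hat\theta(Z)-\bar x\|^2 .
$$
Both infima run over $g$-FLDP protocols and estimators. In $\mathcal R_n$, the inputs are i.i.d. from a distribution $P$ on $\mathcal X$, and the estimator is arbitrary. In $\mathcal V_n$, the inputs are fixed, and the estimator must be unbiased for their average $\bar x$.

The embedding of $[k]$ as $\Delta_k$ multiplies squared distances by $k/(k-1)$. The squared $\ell_2$ risks of distribution estimation and of unbiased frequency estimation are therefore
$$
\mathcal R_n^{\rm dist}=\tfrac{k-1}{k}\,\mathcal R_n,\qquad \mathcal V_n^{\rm freq}=\tfrac{k-1}{k}\,\mathcal V_n .
$$

**Definition 2.3 (Value of a channel).** For $X\sim\sigma$ and $Z\sim Q_X$, let $J(Q)=\mathbb E\|\mathbb E[X\mid Z]\|^2$. Let $J_g$ be its supremum over $g$-FLDP channels, and write $J_{\varepsilon,\delta}$ when $g=g_{\varepsilon,\delta}$.

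The identity channel has value 1. The next result shows that $nJ_g$ acts as an effective sample size.

**Proposition 2.4.** *Suppose $J_g>0$. For all $n\ge1$ and $r\in(0,1)$,*
$$
\mathcal V_n=\frac1n\Big(\frac1{J_g}-1\Big),
\qquad
\Big(\frac{nJ_g}{1-r}+\frac{2d(d+4)}{r^2}\Big)^{-1}\le\mathcal R_n\le\frac1{nJ_g}.
$$
*In particular, $n\mathcal R_n\to1/J_g$. If every user applies one fixed channel $Q$, the lower bounds hold with $J(Q)$ in place of $J_g$.*

It remains to compute $J_g$. For a bounded function $v\ge0$ on $\mathcal X$ and a probability measure $\pi$ on $\mathcal X^2$, put
$$
\bar v=\int v\,d\sigma,\qquad
\Phi(v)=\bar v-\frac{\|\int xv\,d\sigma\|^2}{\bar v},\qquad
S_\pi(v)=\int\min\{v(x),\gamma v(x')\}\,\pi(dx,dx'),
$$
with $\Phi(v)=0$ if $\bar v=0$. When $v$ is the likelihood of one output, $\Phi(v)$ is that output's contribution to the Bayes squared error. The quantity $S_\pi(v)$ is its contribution to the privacy constraints, weighted by $\pi$.

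**Lemma 2.5.** *Let $m\in[0,1)$. Suppose that some $\pi$ satisfies $\Phi(v)\ge(1-m^2)S_\pi(v)$ for all bounded $v\ge0$. Then $J_{\varepsilon,\delta}\le\delta+(1-\delta)m^2$.*

## 3 Minimax-optimal distribution estimation under approximate LDP

In this section $\mathcal X=\Delta_k$. *Subset selection* reports an $s$-element subset of $[k]$, giving weight $\gamma$ to subsets that contain the input and weight 1 to the others. Its value for the best $s$ is
$$
m_\varepsilon^2=\max_{1\le s\le k-1}\frac{s(k-s)(\gamma-1)^2}{(k-1)\,(k+s(\gamma-1))^2}.\tag{1}
$$
The *leaky version* of a channel outputs the input, marked as such, with probability $\delta$, and otherwise runs the channel.

**Theorem 3.1.** *Let $k\ge2$, $\varepsilon\ge0$ and $\delta\in[0,1]$, with $(\varepsilon,\delta)\ne(0,0)$. Then $J_{\varepsilon,\delta}=\delta+(1-\delta)m_\varepsilon^2$, and leaky subset selection attains it. Consequently,*
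$$
\lim_{n\to\infty}n\,\mathcal R^{\rm dist}_n=\frac{k-1}{k}\cdot\frac1{\delta+(1-\delta)m_\varepsilon^2},
$$
*and for every $n$,*
$$
\mathcal V_n^{\rm freq}=\frac{k-1}{kn}\cdot\frac{(1-\delta)(1-m_\varepsilon^2)}{\delta+(1-\delta)m_\varepsilon^2}.
$$
*If $\varepsilon>0$ and an $(\varepsilon,\delta)$-LDP channel has value $J_{\varepsilon,\delta}$, then the posterior of a uniform input is a point mass with probability exactly $\delta$.*

The optimal estimator is simple. The collector replaces each report by the posterior mean under $\sigma$, divides by $J_{\varepsilon,\delta}$, and averages.

The theorem also locates the point at which $\delta$ begins to matter. For $k\gg\gamma$ we have $m_\varepsilon^2\approx\sinh^2(\varepsilon/2)/k$, and approximate privacy gives a substantial gain exactly when $\delta$ is at least of this order.

The converse rests on the following inequality. Call a nonzero vector $v$ *flat* if $\max_iv_i\le\gamma\min_iv_i$. These are the likelihoods that pure LDP allows.

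**Lemma 3.2.** *Let $\pi$ be uniform on ordered pairs of distinct points of $\Delta_k$. Then $\Phi(v)\ge(1-m_\varepsilon^2)S_\pi(v)$ for all $v\ge0$. If $\varepsilon>0$ and $v\neq0$ gives equality, then $v$ is flat or has exactly one nonzero entry.*

To prove it, we take a vector that maximizes $S_\pi/\Phi$. We show that if it were not flat, clipping it from below would increase the ratio.

## 4 Minimax-optimal mean estimation under approximate LDP

Now let $\mathcal X=\mathbb S^{d-1}$, and let $W$ be the first coordinate of a uniform unit vector. Here we define $m_\varepsilon\in[0,1)$ as the solution of
$$
\gamma\,\mathbb E(W-m)_+=\mathbb E(m-W)_+ .\tag{2}
$$
The left side minus the right side is continuous and strictly decreasing in $m$. It is nonnegative at $0$ and negative at $1$, so the solution exists and is unique.

*PrivUnit* reports a unit vector $u$ with density proportional to $1+(\gamma-1)\mathbf 1\{\langle u,x\rangle>m_\varepsilon\}$. By (2), the posterior mean is $m_\varepsilon u$, so its value is $m_\varepsilon^2$.

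**Theorem 4.1.** *Let $d\ge2$, $\varepsilon\ge0$ and $\delta\in[0,1]$, with $(\varepsilon,\delta)\ne(0,0)$. Then $J_{\varepsilon,\delta}=\delta+(1-\delta)m_\varepsilon^2$, and leaky PrivUnit attains it. Consequently,*
$$
\lim_{n\to\infty}n\,\mathcal R_n=\frac1{\delta+(1-\delta)m_\varepsilon^2},
\qquad
\mathcal V_n=\frac1n\cdot\frac{(1-\delta)(1-m_\varepsilon^2)}{\delta+(1-\delta)m_\varepsilon^2}\quad\text{for every }n.
$$

On the sphere, we do not weight all pairs equally. We discard the constraints between nearby inputs, using the threshold of the optimal pure channel as the cutoff.

**Lemma 4.2.** *Let*
$$
\pi(dx,dx')=\frac{(m_\varepsilon-\langle x,x'\rangle)_+}{\mathbb E(m_\varepsilon-W)_+}\,\sigma(dx)\,\sigma(dx').
$$
*Then $\Phi(v)\ge(1-m_\varepsilon^2)S_\pi(v)$ for all bounded $v\ge0$.*

## 5 Estimation under functional LDP

Let $g=\mathsf T(P,P')$ be symmetric. Let $\mathcal E\in[0,\infty]$ have the law of $|\log(dP/dP')|$ under $P$, and put $\Gamma=e^{\mathcal E}$. For $g_{\varepsilon,\delta}$, the variable $\mathcal E$ equals $\infty$ with probability $\delta$ and $\varepsilon$ otherwise. For $\nu$-Gaussian LDP, where $g=\mathsf T(\mathcal N(0,1),\mathcal N(\nu,1))$, it is distributed as $|\mathcal N(\nu^2/2,\nu^2)|$.

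A natural channel draws $\mathcal E$, publishes it, and runs the optimal pure channel at level $\mathcal E$. Its value is $\mathbb E\,m_{\mathcal E}^2$, where $m_\infty=1$. Theorems 3.1 and 4.1 say that this channel is optimal for $g_{\varepsilon,\delta}$. We now show that it is never far from optimal. Define
$$
\varphi_k(\gamma)=\frac{(\gamma-1)^2}{(\gamma+1)(\gamma+k-1)},\qquad
\psi_d(\varepsilon)=\min\{1,\varepsilon\}\min\{1,\varepsilon/d\}.
$$
All expressions are extended to $\infty$ by continuity.

**Theorem 5.1.** *Let $g$ be a symmetric trade-off function.*

*(a) On $\Delta_k$,*
$$
\mathbb E\,m_{\mathcal E}^2\ \le\ J_g\ \le\ \mathbb E\,\varphi_k(\Gamma)\ \le\ 4\,\mathbb E\,m_{\mathcal E}^2 .
$$
*The middle inequality is an equality if $\mathbb E\big[\frac{\Gamma+k-1}{\Gamma+1}\mathbf 1\{\Gamma>1\}\big]\le1$. The supremum of $J_g/\mathbb E\,m_{\mathcal E}^2$ over $k$ and nontrivial $g$ is exactly 4.*

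*(b) On $\mathbb S^{d-1}$, for a universal constant $c>0$,*
$$
c\,\mathbb E\,\psi_d(\mathcal E)\ \le\ \mathbb E\,m_{\mathcal E}^2\ \le\ J_g\ \le\ 4\,\mathbb E\,\psi_d(\mathcal E).
$$

The equality case includes $k$-ary randomized response. That channel can be far from optimal among channels with the same $\varepsilon$, but it is exactly optimal among channels with the same trade-off function.

We next specialize to Gaussian LDP. Let $Q_\nu$ add independent $\mathcal N(0,2/\nu^2)$ noise to each coordinate of the one-hot encoding of the input.

**Corollary 5.2.** *Consider $\Delta_k$ under $\nu$-Gaussian LDP.*

*(a) For fixed $k$ and $\nu\to0$, both $J_g$ and $J(Q_\nu)$ equal $(1+o(1))\,\nu^2/(2k)$.*

*(b) For fixed $\nu>0$,*
$$
\liminf_{k\to\infty}kJ_g\ge\frac{e^{\nu^2}-2}{4},\qquad\limsup_{k\to\infty}kJ(Q_\nu)\le e^{\nu^2/2}-1 .
$$

By the last assertion of Proposition 2.4, no choice of estimator can repair the loss in part (b).

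## 6 Numerical results

The table evaluates $\lim_n n\mathcal R_n^{\rm dist}$ from the closed forms, for $k=1000$ and $\varepsilon=\log3$. The first row is the lower bound obtained by replacing $J_{\varepsilon,\delta}$ with the contraction coefficient of [16]. The last row uses the optimal sampler of [1] as the channel. This is randomized response with mixing weight $\lambda=\frac{\gamma-1+k\delta}{\gamma+k-1}$, and its value is $\lambda^2$.

| | $\delta=0$ | $\delta=10^{-5}$ | $\delta=10^{-3}$ | $\delta=10^{-1}$ |
|---|---|---|---|---|
| Contraction lower bound | 1.50 | 1.50 | 1.50 | 1.43 |
| **Exact optimum (Theorem 3.1)** | **2994** | **2907** | **749** | **9.96** |
| Randomized response | $2.51\cdot10^5$ | $2.48\cdot10^5$ | $1.11\cdot10^5$ | 96.4 |

## 7 Limitations and future direction

Our formula for $\mathcal V_n$ holds for every $n$, but the formula for $\mathcal R_n$ is asymptotic with the dimension fixed. For general trade-off functions, including Gaussian LDP at a fixed $\nu$, we determine the risk only within a constant factor. The exact constant there remains open.

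The leaky channels are benchmarks, and we do not suggest deploying them. Theorem 3.1 shows that maximizing accuracy subject only to an $(\varepsilon,\delta)$ guarantee forces disclosure, which is a reason to specify a full trade-off function.

Finally, the example in the introduction shows that $\delta$ does not multiply the Bayes risk by $1-\delta$ for every loss. It would be interesting to characterize the losses and domains for which it does.

---

**Roadmap of Appendix.** Appendix A states the published results that we use. Appendix B proves the reductions of Section 2. Appendix C proves the main results.

## A Supplementary theorems

These results are needed only for Section 5. Binary randomized response at level $\varepsilon$ reports a bit correctly with probability $e^\varepsilon/(e^\varepsilon+1)$.

**Theorem A.1 (Blackwell; see [17]).** *We have $\mathsf T(R,R')\ge\mathsf T(P,P')$ if and only if one Markov kernel maps $P$ to $R$ and $P'$ to $R'$. In that case, $D_f(R\|R')\le D_f(P\|P')$ for every $f$-divergence.*

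**Theorem A.2 ([21]).** *Any two rows of an $\varepsilon$-LDP channel are obtained by applying one Markov kernel to the two rows of binary randomized response at level $\varepsilon$.*

**Theorem A.3 ([10]).** *There is a universal constant $C$ such that, for $0<\varepsilon\le d$, some $\varepsilon$-LDP channel on $\mathbb S^{d-1}$ has an output $Y$ with $\mathbb E[Y\mid x]=x$ and $\mathbb E\|Y-x\|^2\le Cd/\min\{\varepsilon,\varepsilon^2\}$ for all $x$.*

## B Preliminary results

We use three standard facts.

**(F1)** Mixtures and post-processings of $g$-FLDP channels are $g$-FLDP. For mixtures, this follows from the convexity of $g$.

**(F2)** Independent inputs to a protocol are conditionally independent given the transcript. Indeed, suppose the users' pairs (input, private coins) are independent given the transcript so far. The next message is a function of that transcript and one pair, so conditioning on it changes the law of that pair only.

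**(F3)** The supremum defining $J_g$ may be restricted to channels with finitely many outputs. To see this, round $\mathbb E[X\mid Z]$ to a point $Z'$ of a finite $\eta$-net of the unit ball. The resulting channel $Q'$ satisfies $1-J(Q')\le\mathbb E\|X-Z'\|^2\le1-J(Q)+\eta^2$.

### B.1 Proof of Proposition 2.4

**Step 1: Achievability.** Fix a $g$-FLDP channel $Q$ with $J=J(Q)>0$, and let $M(z)$ be the posterior mean under $\sigma$. Let $\mathcal G$ be the orthogonal group for the sphere, or the group of coordinate permutations for the simplex. On input $x$, draw $R$ uniformly from $\mathcal G$, draw $Z\sim Q_{Rx}$, and report
$$
Y=R^{-1}M(Z)/J .
$$
This channel is $g$-FLDP by (F1). Since $Rx\sim\sigma$, we have $\mathbb E\langle Y,x\rangle=1$ and $\mathbb E\|Y\|^2=1/J$.

The vector $\mathbb E[Y\mid x]$ lies in the span of $\mathcal X$ and is fixed by the stabilizer of $x$. It is therefore a multiple of $x$, and hence equals $x$. The average of $n$ such reports has error $(1/J-1)/n$ for fixed inputs and $(1/J-\|\mathbb E_PX\|^2)/n$ for i.i.d. inputs. Taking the supremum of $J$ gives both upper bounds.

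**Step 2: Lower bound for unbiased estimators.** Fix a protocol. Let $\mathbb E_0$ denote expectation when the inputs are i.i.d. from $\sigma$, and put $M_i=\mathbb E_0[X_i\mid Z]$. By (F1), the channel from $X_i$ to $Z$ is $g$-FLDP, so $\mathbb E_0\|M_i\|^2\le J_g$. By (F2), for $i\ne j$,
$$
\mathbb E_0\langle M_i,M_j\rangle=\mathbb E_0\langle X_i,X_j\rangle=0 .
$$
If $\hat\theta$ is unbiased and has finite risk, then
$$
\frac1n=\mathbb E_0\langle\hat\theta,\bar X\rangle=\mathbb E_0\Big\langle\hat\theta,\frac1n\sum_iM_i\Big\rangle\le\Big(\mathbb E_0\|\hat\theta\|^2\cdot\frac{J_g}{n}\Big)^{1/2}.
$$
Hence $\mathbb E_0\|\hat\theta-\bar X\|^2=\mathbb E_0\|\hat\theta\|^2-1/n\ge(1/J_g-1)/n$.

**Step 3: Fisher information.** Identify the span of $\mathcal X$ with $\mathbb R^d$. For $\|h\|\le r$, let $\sigma_h=(1+\langle h,x\rangle)\sigma$. Its mean is $\Sigma h$, where $\Sigma=\int xx^\top d\sigma$ has trace 1. Write $\mathbb E_h$ for expectation under i.i.d. inputs from $\sigma_h$. By (F2), the density of the transcript with respect to its law at $h=0$ is
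$$
L_h=\prod_i(1+\langle h,M_i\rangle),\qquad\text{so}\qquad\nabla_h\log L_h=\sum_i\frac{M_i}{1+\langle h,M_i\rangle}.
$$
Expand $\mathbb E_h\|\nabla_h\log L_h\|^2$. By (F2), the term with $i\ne j$ equals
$$
\mathbb E_0\Big[\langle M_i,M_j\rangle\prod_{l\ne i,j}(1+\langle h,M_l\rangle)\Big]
=\mathbb E_0\Big[\langle X_i,X_j\rangle\prod_{l\ne i,j}(1+\langle h,X_l\rangle)\Big]=0 .
$$
The $i$th diagonal term is at most
$$
\frac1{1-r}\,\mathbb E_0\Big[\|M_i\|^2\prod_{l\ne i}(1+\langle h,M_l\rangle)\Big].
$$
Consider the experiment in which $X_i\sim\sigma$ and the other inputs are drawn from $\sigma_h$. Its transcript has density $\prod_{l\ne i}(1+\langle h,M_l\rangle)$, and by (F2) the posterior mean of $X_i$ is still $M_i$. The last expectation is thus the value of a $g$-FLDP channel. We conclude that
$$
\mathbb E_h\|\nabla_h\log L_h\|^2\le\frac{nJ_g}{1-r}.
$$

**Step 4: Lower bound for arbitrary estimators.** We may assume $\|\hat\theta\|\le1$. Give $h$ the prior density $w(h)\propto(1-\|h\|^2/r^2)_+^2$. Direct integration gives $\int\|\nabla w\|^2/w=2d(d+4)/r^2$. Integrating by parts in $h$,
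$$
\mathbb E\big\langle\hat\theta-\Sigma h,\ \nabla_h\log(wL_h)\big\rangle=\operatorname{tr}\Sigma=1 .
$$
The two scores $\nabla\log w$ and $\nabla\log L_h$ are orthogonal, because the second has conditional mean zero given $h$. Cauchy–Schwarz and Step 3 now give the lower bound on $\mathcal R_n$. Letting $n\to\infty$ and then $r\to0$ gives the limit.

If every user applies $Q$, each single-user channel in Steps 2 and 3 has value $J(Q)$. This proves the last assertion. ∎

### B.2 Proof of Lemma 2.5

By (F3), consider an $(\varepsilon,\delta)$-LDP channel with finitely many outputs, and write $v_z(x)=Q_x(\{z\})$. Apply the privacy constraint to the event $\{z:v_z(x)>\gamma v_z(x')\}$. This gives
$$
\sum_z\min\{v_z(x),\gamma v_z(x')\}=1-\sum_z\big(v_z(x)-\gamma v_z(x')\big)_+\ge1-\delta .
$$
Integrating against $\pi$ and using the hypothesis,
$$
1-J(Q)=\sum_z\Phi(v_z)\ \ge\ (1-m^2)\sum_zS_\pi(v_z)\ \ge\ (1-m^2)(1-\delta).\tag{3}
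$$
This is the claim. ∎

## C Proofs of the main results

### C.1 Proof of Lemma 3.2

Both sides are continuous in $\gamma$, so assume $\gamma>1$. Put $K=k-1$, and for $v\in\mathbb R_+^k$ define
$$
A(v)=\sum_{i\ne j}\min\{v_i,\gamma v_j\},\qquad G(v)=\sum_iv_i-\frac{\sum_iv_i^2}{\sum_iv_i}.
$$
Then $S_\pi=A/(kK)$ and $\Phi=G/K$. The function $G$ is positively homogeneous and concave, hence superadditive. On probability vectors it equals $1-\|p\|^2$, which is strictly concave.

**Step 1: Flat vectors.** If $v$ is flat, then $S_\pi(v)=\bar v$, and we may rescale so that $v\in[1,\gamma]^k$. The function $\|\int xv\,d\sigma\|/\bar v$ is quasiconvex, so its maximum over this box is attained at a vertex. At a vertex with $s$ entries equal to $\gamma$, its square is the fraction in (1). Therefore
$$
\Phi(v)\ge(1-m_\varepsilon^2)S_\pi(v)\qquad\text{for flat }v.\tag{4}
$$
It suffices to show that $A/G$ is maximized at a flat vector.

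**Step 2: Reduction to finitely many rays.** The hyperplanes $v_i=\gamma v_j$, for $i\neq j$, cut $\mathbb R^k_+$ into finitely many pointed polyhedral cones. On each cone $A$ is linear.

On the coordinate rays, $A=G=0$. On all other rays, $G>0$. Let $F$ be the maximum of $A/G$ over the non-coordinate extreme rays of these cones. Since $A(\mathbf 1)>0$, such rays exist and $F>0$. Write any $v$ as a sum of vectors $v^{(l)}$ on extreme rays of a cone containing it. Then
$$
A(v)=\sum_lA(v^{(l)})\le F\sum_lG(v^{(l)})\le F\,G(v).\tag{5}
$$

For a vector on an extreme ray, join $i$ and $j$ in its support when $v_i=\gamma v_j$. This graph is connected. Otherwise, scaling one component by $1\pm\eta$, for small $\eta$, would give two non-proportional vectors of the same cone with midpoint $v$. It follows that the set of positive entries has the form $\{c,c\gamma,\dots,c\gamma^q\}$.

**Step 3: Clipping a maximizer.** Let $p$ be a probability vector on a non-coordinate extreme ray with $A(p)=F\,G(p)$. Order it so that $p_1\ge\dots\ge p_k$, and put
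$$
\kappa=\|p\|^2<1,\qquad a=\#\{i:p_i>\gamma p_k\}.
$$
Suppose that $p$ is not flat, so $a\ge1$. Let $B$ be the set of indices of the smallest entries. For small $\eta>0$, let $p^\eta_i=\max\{p_i,p_k+\eta\}$. This raises exactly the entries in $B$.

Each of the $K|B|$ terms of $A$ with $i\in B$ increases by $\eta$. Each of the $a|B|$ terms with $j\in B$ and $p_i>\gamma p_k$ increases by $\gamma\eta$. No term decreases. Hence
$$
A(p^\eta)\ge A(p)+\eta|B|(K+a\gamma).
$$
By concavity, and since $\partial_iG(p)=1+\kappa-2p_i$,
$$
G(p^\eta)\le G(p)+\eta|B|(1+\kappa-2p_k).
$$
Apply (5) to $p^\eta$ and use $F=A(p)/(1-\kappa)$. We obtain
$$
(K+a\gamma)(1-\kappa)\le A(p)\,(1+\kappa-2p_k).\tag{6}
$$
We will contradict (6) using the row bound
$$
\sum_{j\ne i}\min\{p_i,\gamma p_j\}\le\min\{Kp_i,\ \gamma(1-p_i)\}.\tag{7}
$$

**Step 4: The case $a\ge2$.** Let $\theta_i=2p_i/(1+\kappa)$. This lies in $[0,1]$, because $2p_i\le1+p_i^2\le1+\kappa$. Bound the minimum in (7) by $(1-\theta_i)Kp_i+\theta_i\gamma(1-p_i)$ and sum over $i$. This gives
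$$
A(p)\,(1+\kappa)\le(K+2\gamma)(1-\kappa).
$$
Since $A(p)>0$, this contradicts (6) unless $a=2$ and $p_k=0$.

In that remaining case, $k\ge3$, and Step 2 gives $p=(\gamma,1,0,\dots,0)/(\gamma+1)$. Then $A(p)=1$, so the right side of (6) is $1+\kappa<2$. The left side is at least
$$
(2+2\gamma)\,\frac{2\gamma}{(\gamma+1)^2}=\frac{4\gamma}{\gamma+1}\ge2,
$$
again a contradiction.

**Step 5: The case $a=1$.** Here $p_k>0$, since $p$ is not on a coordinate ray. Step 2 then gives $p_1=\gamma^2p_k$ and $p_2=\gamma p_k$. Put $r=1-p_1>0$.

Use the second bound in (7) for $i=1$ and the first for all other $i$. This gives $A(p)\le(K+\gamma)r$. So (6) implies $1-\kappa\le r(1+\kappa-2p_k)$, that is,
$$
p_1+2rp_k\le\kappa(1+r).
$$
Since $\kappa\le p_1^2+p_2r$ and $p_1(1+r)=1-r^2$, the right side is at most $p_1(1-r^2)+p_2r(1+r)$. Cancel $p_1$ and divide by $rp_k$ to get $\gamma^2r+2\le\gamma(1+r)$, or
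$$
r\gamma(\gamma-1)\le\gamma-2 .
$$
On the other hand, $\gamma r\ge\gamma p_2=p_1=1-r$, so $r\ge1/(\gamma+1)$. Therefore
$$
r\gamma(\gamma-1)\ge\frac{\gamma(\gamma-1)}{\gamma+1}=\gamma-2+\frac2{\gamma+1},
$$
a contradiction.

**Step 6: Conclusion.** Every maximizing extreme ray is flat. By (4), $F\le k/(1-m_\varepsilon^2)$, and then (5) is the desired inequality.

If $v\ne0$ gives equality in the lemma, both inequalities in (5) are equalities. Strict concavity forces all the $v^{(l)}$ to be proportional. Thus $v$ lies on a coordinate ray or on a maximizing extreme ray, and the latter are flat. ∎

### C.2 Proof of Theorem 3.1

Leaky subset selection is $(\varepsilon,\delta)$-LDP and has value $\delta+(1-\delta)m_\varepsilon^2$. Lemmas 2.5 and 3.2 give the matching upper bound. The risk formulas follow from Proposition 2.4.

For the last assertion, let $Q$ be optimal. Put $\bar Q=\int Q_x\,d\sigma$ and $v_z(x)=\frac{dQ_x}{d\bar Q}(z)$, so that $\bar v_z=1$. The chain (3) holds with sums replaced by integrals against $\bar Q$, and both of its inequalities are now equalities. By Lemma 3.2, almost every $v_z$ is flat or has one nonzero entry. In the first case $S_\pi(v_z)=1$, and in the second $S_\pi(v_z)=0$. Since $\int S_\pi(v_z)\,d\bar Q=1-\delta$, the second case has probability $\delta$. ∎

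### C.3 Proof of Lemma 4.2

Write $m=m_\varepsilon$ and $c_0=\mathbb E(m-W)_+>0$. Both marginals of $\pi$ equal $\sigma$, so the case $\bar v=0$ is trivial. By homogeneity, assume $\bar v=1$. Write $\int xv\,d\sigma=\mu u$, with $\|u\|=1$ and $0\le\mu\le1$. Then $\Phi(v)=1-\mu^2$ and $S_\pi(v)=1-H(v)$, where
$$
H(v)=\int\big(v(x)-\gamma v(x')\big)_+\,\pi(dx,dx').
$$
We must prove
$$
H(v)\ge\frac{\mu^2-m^2}{1-m^2}.\tag{8}
$$
This is clear if $\mu\le m$, so assume $\mu>m$. Put $t=\langle x,u\rangle$ and $t'=\langle x',u\rangle$.

**Step 1: Symmetrization.** The orthogonal map $x\mapsto x^*=2tu-x$ fixes $u$. The functional $H$ is convex and invariant under orthogonal maps. Replacing $v(x)$ by $\frac12(v(x)+v(x^*))$ therefore preserves $\bar v$ and $\mu u$, and does not increase $H$. So we may assume $v(x^*)=v(x)$.

We can now average the density of $\pi$ over $x$ and $x^*$ without changing $H(v)$. Since $\frac12\langle x+x^*,x'\rangle=tt'$, convexity of the positive part gives
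$$
H(v)\ge\frac1{c_0}\iint\big(v(x)-\gamma v(x')\big)_+\,(m-tt')_+\,\sigma(dx)\,\sigma(dx').\tag{9}
$$

**Step 2: A product lower bound on the kernel.** Define
$$
\tau=\frac{\mu^2+m^2}{2\mu}\in[m,\mu],\qquad\lambda=\frac{2\mu}{1-m^2}.
$$
Then
$$
\lambda(1-\tau)=1-\frac{(1-\mu)^2}{1-m^2}\le1,\qquad\lambda(\mu-\tau)=\frac{\mu^2-m^2}{1-m^2}.
$$
The convex function $\lambda(t-\tau)_+$ vanishes at $0$ and is at most 1 at $1$. It is therefore at most $t$ on $[0,1]$. For such $t$, we also have $t(m-t')\le m-tt'$. Hence, for all $t,t'\in[-1,1]$,
$$
(m-tt')_+\ge\lambda\,(t-\tau)_+\,(m-t')_+ .\tag{10}
$$

**Step 3: Using the pure optimum.** Insert (10) into (9), and drop the positive part from $v(x)-\gamma v(x')$. The integral factors, giving
$$
H(v)\ge\lambda\left[\int v\,(t-\tau)_+\,d\sigma-\frac{\gamma\,\mathbb E(W-\tau)_+}{c_0}\int v\,(m-t)_+\,d\sigma\right].
$$
Since $\tau\ge m$, equation (2) gives $\gamma\,\mathbb E(W-\tau)_+\le c_0$. We also have $(m-t)_+\le(\tau-t)_+$. Therefore
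$$
H(v)\ge\lambda\int v\,\big[(t-\tau)_+-(\tau-t)_+\big]\,d\sigma=\lambda(\mu-\tau),
$$
which is (8). ∎

### C.4 Proof of Theorem 4.1

Leaky PrivUnit is $(\varepsilon,\delta)$-LDP and has value $\delta+(1-\delta)m_\varepsilon^2$. Lemmas 2.5 and 4.2 give the matching upper bound. Proposition 2.4 gives the risks. ∎

### C.5 Proof of Theorem 5.1

**Step 1: Achievability.** Let $L=\log(dP/dP')$, which is a sufficient statistic for the pair $(P,P')$. Since $g$ is symmetric, the law of $L$ under $P$ is the law of $-L$ under $P'$. So $|L|$ has the same law under both measures. Given $|L|>0$, the sign of $L$ is binary randomized response at level $|L|$.

Thus $(P,P')$ is equivalent to publishing $\mathcal E$ and then running binary randomized response at level $\mathcal E$. By Theorems A.1 and A.2, publishing $\mathcal E$ and running an $\mathcal E$-LDP channel is $g$-FLDP. Hence $J_g\ge\mathbb E\,m_{\mathcal E}^2$ on both domains.

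For the converses, let $Q$ be a $g$-FLDP channel with finitely many outputs, as (F3) permits.

**Step 2: Converse on the simplex.** Let $p$ be a probability vector and fix $i$ with $p_i>0$. For $j\ne i$, put
$$
\beta_j=p_i+(k-1)p_j,\qquad\alpha_j=(p_i-p_j)_+^2/\beta_j .
$$
As functions of $p_j$, these are increasing and non-increasing, respectively. The average of $\beta_j$ over $j\ne i$ is 1. Chebyshev's sum inequality therefore gives $\sum_j\alpha_j\beta_j\le\sum_j\alpha_j$. Summing over $i$, the squared norm of the mean of $p$ on $\Delta_k$ satisfies
$$
\frac1{k-1}\sum_{i\ne j}(p_i-p_j)_+^2\le\frac1{k-1}\sum_{i\ne j}\frac{(p_i-p_j)_+^2}{p_i+(k-1)p_j},
$$
with $0/0=0$. Apply this to each posterior and average over outputs. With the convex function $f(t)=(t-1)_+^2/(t+k-1)$, we get
$$
J(Q)\le\frac1{k(k-1)}\sum_{i\ne j}D_f(Q_i\|Q_j)\le D_f(P\|P')=\mathbb E\,\varphi_k(\Gamma).
$$
The second inequality is Theorem A.1, and the equality follows from Step 1.

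**Step 3: The factor 4.** Fix $1<\gamma<\infty$. The endpoint cases are immediate. For every $1\le s\le k-1$,
$$
\frac{\varphi_k(\gamma)}{m_\varepsilon^2}\le\frac{(k-1)(k+s(\gamma-1))^2}{s(k-s)(\gamma+1)(\gamma+k-1)}.
$$
If $k\le\gamma+1$, take $s=1$. The right side is then $\frac{\gamma+k-1}{\gamma+1}\le2$. Otherwise, let $s$ be a nearest integer to $k/(\gamma+1)$. Then
$$
(k+s(\gamma-1))^2=4\gamma s(k-s)+(s(\gamma+1)-k)^2\le4\gamma s(k-s)+\gamma^2 .
$$
Using $s(k-s)\ge k-1$, the ratio is at most $\frac{4\gamma(k-1)+\gamma^2}{(\gamma+1)(\gamma+k-1)}\le4$.

**Step 4: Equality and sharpness.** Assume the condition in part (a). Reweight the law of $\Gamma$ on $(1,\infty]$ by $\frac{\gamma+k-1}{\gamma+1}$, and place the remaining mass at 1. Draw $\gamma$ from this law, publish it, and run $k$-ary randomized response with likelihood ratio $\gamma$.

For inputs $i\ne j$, a report outside $\{i,j\}$ has likelihood ratio 1. A report in $\{i,j\}$ occurs with probability $\frac{\gamma+1}{\gamma+k-1}$, and conditionally it is binary randomized response. Every pair of distinct rows thus has trade-off function $g$. Randomized response has value $\big(\frac{\gamma-1}{\gamma+k-1}\big)^2$, so the whole channel has value $\mathbb E\,\varphi_k(\Gamma)$.

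In particular, let $g$ be the trade-off function of $k$-ary randomized response with a fixed $\gamma>1$. Then $J_g/\mathbb E\,m_{\mathcal E}^2=\varphi_k(\gamma)/m_\varepsilon^2$. As $k\to\infty$, this tends to $4\gamma/(\gamma+1)$, which can be arbitrarily close to 4.

**Step 5: The sphere.** The density of $W$ is proportional to $(1-t^2)^{(d-3)/2}$. For $0\le\mu<1$, the substitution $t\mapsto(t-\mu)/(1-\mu t)$ gives the classical identity
$$
\mathbb E(1-\mu W)^{-(d-1)}=(1-\mu^2)^{-(d-1)/2}.
$$
Let $v\geq0$ be bounded with $\bar v=1$, and define $\mu,u,t$ as in Appendix C.3. Then $\mu<1$ and $\int v\,(1-\mu t)\,d\sigma=1-\mu^2$. By Hölder's inequality,
$$
\int v^{1-1/d}d\sigma\le(1-\mu^2)^{1-1/d}\Big(\mathbb E(1-\mu W)^{-(d-1)}\Big)^{1/d}=(1-\mu^2)^{\frac{d-1}{2d}}\le1-\frac{\mu^2}4 .
$$
Also $\int v^{1/d}d\sigma\le1$ by Jensen's inequality. Multiply these bounds, rescale to $v=v_z$, and sum over $z$:
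$$
1-\frac{J(Q)}4\ \ge\ \iint\sum_zv_z(x)^{1-1/d}v_z(x')^{1/d}\,\sigma(dx)\,\sigma(dx')\ \ge\ \mathbb E\,\frac{\Gamma^{1-1/d}+\Gamma^{1/d}}{\Gamma+1}.
$$
The last inequality is Theorem A.1 with $f(t)=1-t^{1-1/d}$. Hence
$$
J(Q)\le4\,\mathbb E\,\frac{(\Gamma^{1/d}-1)(\Gamma^{1-1/d}-1)}{\Gamma+1}\le4\,\mathbb E\big[(1-e^{-\mathcal E/d})(1-e^{-\mathcal E})\big]\le4\,\mathbb E\,\psi_d(\mathcal E).
$$

Finally, combine Theorem A.3 with Theorem 4.1 for $n=1$ and $\delta=0$. This gives $1/m_\varepsilon^2-1\le C/\psi_d(\varepsilon)$ for $0<\varepsilon\le d$, so $m_\varepsilon^2\ge\psi_d(\varepsilon)/(C+1)$. The bound extends to $\varepsilon>d$ because $m_\varepsilon$ is non-decreasing. ∎

### C.6 Proof of Corollary 5.2

**(a)** As $\varepsilon\to0$, we have $\varphi_k(e^\varepsilon)=(1+o(1))\varepsilon^2/(2k)$. For all $\varepsilon$, we have $\varphi_k(e^\varepsilon)\le\tanh^2(\varepsilon/2)\le\varepsilon^2/4$. Theorem 5.1 and dominated convergence give $J_g\le(1+o(1))\nu^2/(2k)$.

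The channel $Q_\nu$ is $\nu$-Gaussian LDP, because one-hot vectors are at distance $\sqrt2$. Projecting its output onto the span of $\Delta_k$ and rescaling gives an unbiased estimate of the input with variance $2k/\nu^2$. Proposition 2.4 with $n=1$ then gives $J_g\ge J(Q_\nu)\ge\nu^2/(2k+\nu^2)$.

**(b)** Let $\Lambda=dP/dP'$. Under $P'$, it has mean 1 and variance $e^{\nu^2}-1$. By monotone convergence,
$$
k\,\mathbb E\,\varphi_k(\Gamma)\ \longrightarrow\ \mathbb E\,\frac{(\Gamma-1)^2}{\Gamma+1}=\mathbb E_{P'}(\Lambda-1)_+^2\ \ge\ e^{\nu^2}-2 .
$$
Theorem 5.1 gives $J_g\ge\frac14\mathbb E\,\varphi_k(\Gamma)$, which proves the first bound.

For the second, let $V_i$ be the density of the $i$th row of $Q_\nu$ with respect to the law of the noise alone. Under that law, the $V_i$ are i.i.d. lognormal with $\mathbb EV_i=1$ and $\mathbb EV_i^2=e^{\nu^2/2}$. Let $\bar V$ be the average of $V_1,\dots,V_k$, and let $\bar V'$ be the average of $V_2,\dots,V_k$. Then
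$$
1+(k-1)J(Q_\nu)=\mathbb E\,\frac{V_1^2}{\bar V}\le\frac{k}{k-1}\,e^{\nu^2/2}\;\mathbb E\,\frac1{\bar V'} .
$$
By Jensen's inequality, $\mathbb E(\bar V')^{-2}\le\mathbb EV_1^{-2}<\infty$, so $1/\bar V'$ is uniformly integrable. The law of large numbers gives $\mathbb E[1/\bar V']\to1$, which completes the proof. ∎
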